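# The price of optimal segmentation for the feedback arc set problem on random digraphs of large arc density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhou construct small feedback arc sets by splitting a digraph into $D$ equal layers with as few upward arcs as possible, and then recursing inside the layers. We show that the first step commits the method to an error which no later step can repair. Consider Erdős–Rényi, regular or balanced regular random digraphs with many vertices and fixed arc density $\alpha\ge C_1D\ln^{40}D$, where $D\geq2$ and $C_1$ is an absolute constant. With high probability, every vertex ordering that refines an optimal or nearly optimal $D$-segmentation exceeds the minimum feedback arc density by $(\alpha D)^{-1/2}$, up to constants and powers of $\ln D$. In the same range the optimal segmentation density lies $\frac1{2D}+O\big(\sqrt{\ln D/(\alpha D)}\big)$ below the minimum feedback arc density. Consequently neither error is $O(D^{-\gamma})$ uniformly in $\alpha$ for any $\gamma>1$.

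## 1 Introduction

A feedback arc set (FAS) of a digraph is a set of arcs whose removal leaves no directed cycle. Finding a smallest one amounts to ordering the vertices so that as few arcs as possible point upward. We study random digraphs with $N$ vertices and $M=\alpha N$ arcs, where the arc density $\alpha$ stays fixed as $N\to\infty$. A random ordering makes half of the arcs point upward. The best possible improvement on this fraction was studied for random tournaments by Spencer [2] and de la Vega [3], for bounded degrees by Berger and Shor [4], and more recently for random digraphs in [5].

Xu and Zhou [1] approached the problem through *$D$-segmentation*. The vertices are placed in $D$ layers of equal size, upward arcs are penalized, and arcs inside a layer are free. They used this relaxation in two ways. First, they extrapolated replica-symmetric estimates of its optimum to large $D$, fitting a correction $D^{-\gamma}$ with $\gamma$ about $3/2$ or larger. Second, they applied a message-passing segmentation solver recursively. The resulting nested-BPR algorithm beat simulated annealing at $\alpha=5$ and $D=16$, and they proposed $D=4$ or $D=2$ for very large inputs.

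Recursive partitioning has a long history. Leighton and Rao [6] gave worst-case guarantees for it in the FAS problem, Simon and Teng [7] found bad instances for recursive bisection of undirected graphs, and recursive ordering heuristics are still being developed [8]. These works do not say how much is lost on a random digraph when the segmentation solver is perfect.

The present paper answers this question when $\alpha\ge C_1D\ln^{40}D$, for all three ensembles of [1]. The loss, as a fraction of all arcs, lies between
$$
\frac{c}{\sqrt{\alpha D}\,\ln^5D}\qquad\text{and}\qquad C\sqrt{\frac{\ln D}{\alpha D}}\;.
$$
This holds for every optimal segmentation and every way of ordering its layers internally. The cause is the free horizontal arcs. An optimal segmentation must collect a surplus of them, whereas the layers of a nearly optimal ordering cannot hold such a surplus. We also show that in this range the optimal segmentation density approaches the minimum FAS density at the rate $1/(2D)$. Our constants are much too large to cover the densities $\alpha\le10$ examined in [1].

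The proof builds on known ideas. We use interpolation in the manner of Guerra and Toninelli [9], and Gaussian approximation of sparse graphs as in Dembo, Montanari and Sen [10, 11]. Chatterjee, Dembo and Ding [12] showed that an independent copy of a Gaussian field is small on the near-maximizers of the field; see also [13, Lemma 2.3] and [14]. We need a version of this principle at the scale of a single layer. We obtain it by clipping the singular values of the ordering matrix, and by replacing only a small perturbation of the energy with a Gaussian field.

Section 2 sets up the model and Sec. 3 develops the comparison method. The main theorem is stated and proved in Sec. 4, and Sec. 5 applies it to nested algorithms. Section 6 lists what remains open.

## 2 Model

We encode a digraph $G$ by a word $(w_1,\dots,w_{2M})$ of vertices, whose arcs are $(w_{2e-1},w_{2e})$ for $1\le e\le M$. The three ensembles are the following.

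- **BRR** (balanced regular, $\alpha$ an integer). The odd slots hold a uniformly random arrangement of $\alpha$ copies of each vertex. The even slots hold an independent such arrangement.
- **RR** (regular, $2\alpha$ an integer). The word is a uniformly random arrangement of $2\alpha$ copies of each vertex.
- **ER** (Erdős–Rényi). The entries are independent and uniform.

"With high probability" (whp) refers to $N\to\infty$ with $\alpha$ and $D$ fixed. The probability of having no loops or multiple edges stays bounded away from zero, so our results also hold for the simple versions of the ensembles. Loops number $o(N)$ whp and are never counted as feedback arcs.

Let $\mathcal H_K$ be the set of height functions $h:\{1,\dots,N\}\to\{1,\dots,K\}$ with layers of equal size. An *ordering* $\pi$ is an element of $\mathcal H_N$. Cutting it into $K$ consecutive blocks gives $\pi^K\in\mathcal H_K$, and we say that $\pi$ *refines* $\pi^K$. For any height function let $R(h)$ count the arcs $(i,j)$ with $h_i<h_j$. Put
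$$
\rho_0(D)=\frac1M\min_{h\in\mathcal H_D}R(h),\qquad \rho_{\min}=\frac1M\min_\pi R(\pi).
$$
Thus $\rho_{\min}$ is the minimum FAS density.

In the proofs we take $N$ divisible by a fixed integer depending on $\alpha$ and $D$. This loses nothing if layer sizes may differ by one, as in [1]. Indeed, delete the boundedly many extra vertices, and re-pair the freed arc ends at random (for ER, adjust the number of arcs). This gives the smaller ensemble and whp changes all energies uniformly by $o(N)$.

Define the net downward flow of any height function, and the horizontal surplus of $h\in\mathcal H_D$, by
$$
A(h)=\sum_{(i,j)\in G}\operatorname{sgn}(h_i-h_j),\qquad S(h)=\sum_{(i,j)\in G}\Big(\mathbf 1[h_i=h_j]-\frac1D\Big).
$$
Then
$$
2R(\pi)=M-A(\pi)-\#\text{loops},\qquad 2R(h)=M-\frac MD-A(h)-S(h). \tag{1}
$$
The FAS problem therefore maximizes $A$, while the segmentation problem maximizes $A+S$.

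A *kernel* is a real $N\times N$ matrix $k$. All our kernels have entries bounded by an absolute constant. We write
$$
k(G)=\sum_{(i,j)\in G}k_{ij},\quad (k,k')=\frac1{N^2}\sum_{i,j}k_{ij}k'_{ij},\quad \|k\|_2^2=(k,k),\quad \|k\|_1=\frac1{N^2}\sum_{i,j}|k_{ij}|.
$$
For ER and RR, call $k$ *admissible* if $k+k^{\mathsf T}$ has zero row sums. For BRR, require zero row sums and zero column sums of $k$ itself. In all cases the entries of an admissible kernel sum to zero.

The symmetric kernel $s^h_{ij}=\mathbf 1[h_i=h_j]-1/D$ is admissible, with $s^h(G)=S(h)$ and $\|s^h\|_1\le2/D$. Antisymmetric kernels are admissible for ER and RR. For BRR we *center* them, replacing $k_{ij}$ by $k_{ij}-r_i+r_j$, where $r_i=N^{-1}\sum_jk_{ij}$. Centering preserves antisymmetry, and it preserves $k(G)$ because in- and out-degrees agree. It at most triples $\|k\|_1$ and the largest entry. Let $a^h$ be the kernel $\operatorname{sgn}(h_i-h_j)$, centered in the BRR case, so that $a^h(G)=A(h)$.

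The letters $c,C$ denote positive absolute constants which may change from line to line.

## 3 Comparison with Gaussian fields

### 3.1 Cavity identity

Let $\mathcal X$ be a finite set of states with $\ln|\mathcal X|\le N\ell$. Each state $x$ carries kernels $k^x,\phi^x$ and a deterministic number $\xi_x$. Assume that the entries of $\phi^x$ sum to zero and that $\|\phi^x\|_1\le m$. Here $\ell$ and $m$ are positive and independent of $N$.

For $0<\beta\le1$, let $\langle\cdot\rangle$ average over two independent replicas $x,y$ drawn with weights proportional to $\exp\beta[k^x(G)+\xi_x]$. We abbreviate $\Delta k=k^x-k^y$, and likewise for other quantities.

**Lemma 1.** *Let $p_1,\dots,p_q$ be distinct slots, $q\le6$. Let $X$ be a function of $x,y$ and $q$ vertices, bounded by an absolute constant. If $v=(v_1,\dots,v_q)$ consists of independent uniform vertices, independent of $G$, then*
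$$
\mathbb E\langle X(w_{p_1},\dots,w_{p_q})\rangle=\mathbb E\langle X(v)\rangle+O\big(\beta\,\mathbb E\langle|X(v)|\rangle\big)+O(1/N).
$$

*Proof.* We build a word $G^+$ with the same law as $G$. For ER, overwrite slot $p_j$ with $v_j$. For RR and BRR, choose independent uniform slots $r_j$, of the same parity as $p_j$ in the BRR case. Put $v_j=w_{r_j}$ and apply the transpositions $(p_j\,r_j)$. Given $G$, the $v_j$ are independent and uniform, since every vertex occupies equally many eligible slots.

With probability $1-O(1/N)$, slot $p_j$ of $G^+$ holds $v_j$ for every $j$. So the left side equals $\mathbb E\langle X(v)\rangle_{G^+}+O(1/N)$. Since $k^x(G^+)-k^x(G)=O(1)$ for all $x$, the two Gibbs measures have density ratio $1+O(\beta)$. ∎

Take $k=\phi$, $\xi=0$ and $X=\phi^x(w_1,w_2)$. The arcs are exchangeable, so $\mathbb E\langle\phi^x(G)\rangle\le C\beta Mm+O(1)$. A maximum exceeds its Gibbs average by at most $\beta^{-1}\ln|\mathcal X|$. Choosing $\beta=\min\{1,\sqrt{\ell/(\alpha m)}\}$ and including both signs of $\phi$ gives, for large $N$,
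$$
\mathbb E\max_x|\phi^x(G)|\le CN\big(\sqrt{\alpha m\ell}+\ell\big). \tag{2}
$$

Expanding one order further gives a substitute for Gaussian integration by parts.

**Lemma 2.** *If every $k^x$ is admissible, then*
$$
\mathbb E\langle\phi^x(G)\rangle=\frac{\beta M}2\,\mathbb E\langle(\Delta\phi,\Delta k)\rangle+O(\beta^2Mm)+O(1).
$$

*Proof.* Construct $G^+$ for the slots $1,2$, and put $\delta^x=k^x(G^+)-k^x(G)$. The left side is $M\,\mathbb E\langle\phi^x(v_1,v_2)\rangle_{G^+}+O(1)$. Expanding the density ratio gives
$$
\langle\phi^x(v_1,v_2)\rangle_{G^+}=\langle\phi^x(v_1,v_2)\rangle+\frac\beta2\langle\Delta\phi(v_1,v_2)\,\Delta\delta\rangle+O\big(\beta^2\langle|\phi^x(v_1,v_2)|\rangle\big).
$$
The first term has mean zero and the last has mean $O(\beta^2m)$. For ER we have $\delta=k(v_1,v_2)-k(w_1,w_2)$, and averaging over $v_1,v_2$ finishes the proof.

For RR and BRR, fix the two chosen slots $r,s$, so that $(v_1,v_2)=(w_r,w_s)$. Outside an event of probability $O(1/N)$, they lie in two different arcs, neither of which is the first arc. Let $r',s'$ be the other slots of these arcs. Then
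$$
\delta=k(w_r,w_s)-k(w_1,w_2)+k\{w_1,w_{r'}\}+k\{w_2,w_{s'}\}-k\{w_r,w_{r'}\}-k\{w_s,w_{s'}\},
$$
where braces mean that the parity of $r$ or $s$ fixes the order of the arguments.

By Lemma 1 we may treat these six entries as fresh independent uniform vertices in $\mathbb E\langle\Delta\phi(w_r,w_s)\Delta\delta\rangle$, with error $O(\beta m)+O(1/N)$. The first term of $\delta$ then gives $\mathbb E\langle(\Delta\phi,\Delta k)\rangle$. The next three do not involve $w_r,w_s$, and vanish because $\Delta\phi$ sums to zero.

In the last two terms, average over $w_{r'}$ and $w_{s'}$. For BRR this produces a row or column mean of $\Delta k$, which is zero. For RR we also average over the parities of $r$ and $s$. This produces a row mean of $\frac12(\Delta k+\Delta k^{\mathsf T})$, again zero. ∎

The error is proportional to the small norm $m$, even when $k$ itself is not small. This is what lets $D$ be almost as large as $\alpha$.

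### 3.2 Interpolation

Let $Y$ be a centered Gaussian field on $\mathcal X$, independent of $G$, and put $d_Y^2(x,y)=\mathbb E(Y_x-Y_y)^2$.

**Lemma 3.** *Suppose that all $k^x,\phi^x$ are admissible and $\ell\le\alpha m$. Let $0<\tau\le1$, and let $v$ be smooth on $[0,\tau]$, positive on $[0,\tau)$, and zero at $\tau$. Put*
$$
J_t(x,y)=2M(\Delta\phi,\Delta k+t\Delta\phi)+v'(t)\,d_Y^2(x,y),
$$
$$
\Gamma=\mathbb E\max_x\big[k^x(G)+\tau\phi^x(G)\big]-\mathbb E\max_x\big[k^x(G)+\sqrt{v(0)}\,Y_x\big],
$$
*and $\mathcal E=CN(\alpha m\ell^2)^{1/3}$. For large $N$, if $J_t(x,y)\ge0$ for all $t,x,y$, then $\Gamma\ge-\mathcal E$. If $J_t(x,y)\le0$ for all $t,x,y$, then $\Gamma\le\mathcal E$.*

*Proof.* Let
$$
F(t)=\beta^{-1}\,\mathbb E\ln\sum_x\exp\beta\big[k^x(G)+t\phi^x(G)+\sqrt{v(t)}\,Y_x\big].
$$
Apply Lemma 2 conditionally on $Y$, and Gaussian integration by parts conditionally on $G$. This gives
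$$
F'(t)=\frac\beta4\,\mathbb E\langle J_t\rangle+O(\beta^2Mm)+O(1).
$$
Also $|\Gamma-F(\tau)+F(0)|\le N\ell/\beta$. Take $\beta=(\ell/(\alpha m))^{1/3}$. ∎

We use four standard facts about a centered Gaussian field $Y$ on a finite set $\mathcal T$, with variances at most $\sigma^2$ [15, 16].

- **Union bound.** $\mathbb E\max Y\le\sigma\sqrt{2\ln|\mathcal T|}$. The same holds for centered sub-Gaussian variables with parameter $\sigma$.
- **Concentration.** $\max Y-\mathbb E\max Y$ is sub-Gaussian with parameter $\sigma$.
- **Sudakov's inequality.** If $\mathcal T$ contains $\nu$ points at mutual $d_Y$-distance at least $r$, then $\mathbb E\max Y\ge cr\sqrt{\ln\nu}$.
- **Majorizing measure theorem.** Up to absolute factors, $\mathbb E\max Y$ equals $\inf\max_{x\in\mathcal T}\sum_{j\ge0}2^{j/2}d_Y(x,\mathcal T_j)$. The infimum is over subsets with $|\mathcal T_0|=1$ and $|\mathcal T_j|\le2^{2^j}$. For the upper bound on $\mathbb E\max Y$, the $\mathcal T_j$ may lie in any larger index set of the field.

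Each maximum of the energies $A$ and $S$ considered below changes by $O(1)$ when one entry of the word is replaced or two entries are exchanged. By the Azuma–Hoeffding inequality it is whp within $o(N)$ of its mean. We pass from expectations to whp statements in this way without further comment.

### 3.3 Coarse-graining an ordering

The next estimate adapts the dyadic argument of [3].

**Lemma 4.** *Fix $\alpha\ge2$ and an integer $1\le K\le\alpha$. Whp every ordering satisfies*
$$
|A(\pi)-A(\pi^K)|\le CN\Big(\sqrt{\alpha\ln(2K)/K}+\ln^2\alpha\Big).
$$

*Proof.* Put $K_j=2^jK$, and stop at the first value $K_*\ge\alpha$. The difference $A(\pi^{K_{j+1}})-A(\pi^{K_j})$ comes from an antisymmetric kernel determined by $\pi^{K_{j+1}}$. Hence (2) applies with $m=1/K_j$ and $\ell=\ln K_{j+1}$. The sum of these bounds has the stated size.

The remainder $|A(\pi)-A(\pi^{K_*})|$ is at most the number of horizontal arcs of $\pi^{K_*}$. Applying (2) to $\mathbf 1[h_i=h_j]-1/K_*$ bounds this number by $M/K_*+CN\ln\alpha$. ∎

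## 4 Results on the three random digraph ensembles

**Theorem.** *There are absolute constants $c,C,C_1>0$ with the following property. Fix $D\ge2$ and $\alpha\ge C_1D\ln^{40}D$. In each of the ensembles BRR, RR and ER, the following statements hold whp.*

*(i) Every ordering $\pi$ with $R(\pi^D)/M\le\rho_0(D)+c/\sqrt{\alpha D}$ satisfies*
$$
\frac{c}{\sqrt{\alpha D}\,\ln^5D}\;\le\;\frac{R(\pi)}M-\rho_{\min}\;\le\;C\sqrt{\frac{\ln D}{\alpha D}}\;. \tag{3}
$$

*(ii) The optimal values satisfy*
$$
\Big|\rho_{\min}-\rho_0(D)-\frac1{2D}\Big|\le C\sqrt{\frac{\ln D}{\alpha D}}\;. \tag{4}
$$

Throughout the proof we set
$$
\Omega=\frac M{\sqrt{\alpha D}}=N\sqrt{\frac\alpha D},\qquad\lambda=\lceil C_0\ln D\rceil,\qquad L=D\lambda^{13}.
$$
Here $C_0$ is a large absolute constant. The constants $c,C$ in the intermediate estimates do not depend on it. We choose $C_1$ so that $\alpha\ge D\lambda^{40}$.

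For $g\in\mathcal H_L$, let $\bar g\in\mathcal H_D$ be obtained by merging consecutive layers. A function on $\mathcal H_D$ such as $S$ is extended to $\mathcal H_L$ through $\bar g$, but $A(g)$ always uses all $L$ layers.

Since $\ln L\le14\lambda$, we always apply Lemma 3 with $m=C/D$ and $\ell=14\lambda$. Its error is then
$$
\mathcal E\le C\Omega\,(\alpha/D)^{-1/6}\lambda^{2/3}\le C\lambda^{-6}\Omega .
$$
Moreover $\ln\alpha\le C(\alpha/D)^{1/40}$, so $N\ln^2\alpha\le C\lambda^{-6}\Omega$. By Lemma 4 and (2), whp every ordering satisfies
$$
|A(\pi)-A(\pi^L)|\le C\lambda^{-6}\Omega,\qquad|A(\pi)-A(\pi^D)|+|S(\pi^D)|\le C\Omega\sqrt{\ln D}. \tag{5}
$$

The Gaussian counterpart of the surplus is
$$
Z(h)=\frac{\sqrt M}N\sum_{i,j}z_{ij}s^h_{ij},
$$
with independent standard normal $z_{ij}$. Its variance is at most $M/D$, and $d_Z^2=M\|\Delta s\|_2^2$.

Symmetric and antisymmetric kernels are orthogonal. Thus in Lemma 3 the choices $k=a$, $\phi=s$, $\tau=\mu$ and $v(t)=\mu^2-t^2$ give $J_t=0$. For $K\in\{D,L\}$ and $0<\mu\le1$ we obtain
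$$
\mathbb E\max_{\mathcal H_K}(A+\mu S)=\mathbb E\max_{\mathcal H_K}(A+\mu Z)+O(\lambda^{-6}\Omega). \tag{6}
$$

Write $d_H$ for the Hamming distance, and let $\sigma$ range over permutations of the $D$ labels. Then
$$
\frac\alpha D\min_\sigma d_H(h,\sigma\circ h')\le d_Z^2(h,h')\le\frac{4\alpha}D\,d_H(h,h'). \tag{7}
$$
To see this, put $n=N/D$, and let $n_{pq}$ count the vertices with $h_i=p$ and $h'_i=q$. We have $d_Z^2=(2\alpha/N)\sum_{p,q}n_{pq}(n-n_{pq})$. The pairs with $n_{pq}>n/2$ form a partial matching of labels, and extending it to a permutation gives the lower bound. For the upper bound, each moved vertex affects at most $4n$ entries of $s$.

### 4.1 The $D$-segmentation problem

We first show that rewarding horizontal arcs raises the optimum by at least a fixed multiple of $\Omega$.

**Proposition 1.** *There is an absolute $c_0>0$ such that, for all sufficiently large $C_0$, whp*
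$$
\max_{\mathcal H_D}(A+S)\ge\max_{\mathcal H_D}A+c_0\Omega .
$$

*Proof.* By (6) it suffices to bound $\Gamma_0=\mathbb E\max(A+Z)-\mathbb E\max A$ from below.

Group the layers into pairs $\{1,2\},\{3,4\},\dots$, leaving the last layer alone if $D$ is odd. Let $B(h)$ be the contribution to $A(h)$ of the arcs inside these double layers. Let $b^h$ be its kernel, centered for BRR, so that $\|b^h\|_1\le3/D$. Let $h^0$ maximize $A$. We give one bound that is useful when $B(h^0)$ is small and another that is useful when it is large.

*Step 1: splitting the double layers afresh.* Condition on $G$. A set of $2n$ vertices has $e^{cn}$ bisections whose mutual Hamming distances are at least $n/2$, even after exchanging the two labels. By (7) and Sudakov's inequality, the best bisection of a double layer of $h^0$ increases $Z$ by at least $cn\sqrt{\alpha/D}$ in expectation. These gains add over the $\lfloor D/2\rfloor$ double layers.

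Neither $Z$ nor $A-B$ depends on which half is placed on top, so we can arrange that the new value of $B$ is nonnegative. The value of $A-B$ is the same as at $h^0$. Therefore
$$
\Gamma_0\ge c\Omega-\mathbb EB(h^0). \tag{8}
$$

*Step 2: a field that sees the labels.* Let $U(h)=\sqrt{\alpha/D}\,\sum_iz'_{i,h_i}$, with fresh independent standard normals. Then $d_U^2=2(\alpha/D)d_H$. We claim that, uniformly over nonempty $\mathcal T\subseteq\mathcal H_D$,
$$
\mathbb E\max_{\mathcal T}U\le C\,\mathbb E\max_{\mathcal T}Z+o(N). \tag{9}
$$
Take optimal sets $\mathcal T_j$ for $Z$ in the majorizing measure theorem, and fix $j_0$ with $D!\le2^{2^{j_0}}$. Put $\mathcal T'_j=\mathcal T_0$ for $j\le j_0$. For $j\ge j_0$, let $\mathcal T'_{j+1}$ consist of all relabelings of members of $\mathcal T_j$.

These sets have the permitted sizes, and (7) gives $d_U(h,\mathcal T'_{j+1})\le\sqrt2\,d_Z(h,\mathcal T_j)$ for $j\ge j_0$. The terms with $j\le j_0$ contribute $o(N)$. This proves (9).

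Given $G$, apply (9) to each of the at most $2M+1$ level sets of $A$. By concentration and the union bound, exchanging the maximum over level sets with the expectation costs $o(N)$. Hence, for a small absolute $\kappa>0$,
$$
\mathbb E\max(A+\kappa U)\le\mathbb E\max(A+Z)+o(N). \tag{10}
$$

*Step 3: amplifying $B$.* Counting the rows and columns of moved vertices gives $\|\Delta b\|_1\le12d_H/(ND)$. For $0\le t\le1$ it follows that
$$
2M(\Delta b,\Delta a+t\Delta b)\le Cd_U^2 .
$$
Apply Lemma 3 with $k=a$, $\phi=b$, $Y=U$ and $v(t)=\kappa^2(1-t/\tau)$. For a small absolute $\tau>0$ we have $J_t\le0$, and so
$$
\mathbb E\max(A+\tau B)\le\mathbb E\max(A+\kappa U)+C\lambda^{-6}\Omega .
$$
Evaluating the left side at $h^0$ and using (10) yields
$$
\Gamma_0\ge\tau\,\mathbb EB(h^0)-C\lambda^{-6}\Omega. \tag{11}
$$

Adding $\tau$ times (8) to (11) gives $(1+\tau)\Gamma_0\ge(c\tau-C\lambda^{-6})\Omega$. This proves the proposition for large $C_0$. ∎

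### 4.2 The minimum feedback arc set problem

We next show that a nearly optimal ordering has only a small surplus. For $g\in\mathcal H_L$, define the *clipped kernel* $\psi^g$ by replacing each singular value of $a^g$ that exceeds $N/(\lambda D)$ with $N/(\lambda D)$.

**Lemma 5.** *The clipped kernels have the following properties.*

*(a) $\psi^g$ is admissible, its entries are at most $4$ in absolute value, and $\|\psi^g\|_1\le C/D$.*

*(b) $(\psi^g-\psi^{g'},a^g-a^{g'})\ge\|\psi^g-\psi^{g'}\|_2^2$.*

*(c) If $\|\psi^g-\psi^{g'}\|_2^2\le1/(\lambda^3D)$, there is a map $\zeta:\{1,\dots,L\}\to\{1,\dots,D\}$ with $d_H(\bar g',\zeta\circ g)\le CN/\lambda$.*

*Proof.* Let $\mathcal F$ consist of the odd multiples of $\pi/L$ in $(0,2\pi)$ for ER and RR, and of the even multiples for BRR. (In this proof $\pi$ is the usual constant.) The vectors $e^g_\omega=N^{-1/2}(e^{\mathrm i\omega g_j})_j$, $\omega\in\mathcal F$, are orthonormal. They span the functions of $g$, once the constant vector is added in the BRR case.

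With $x=g_i-g_j$, the entry $a^g_{ij}$ equals $\operatorname{sgn}x$ for ER and RR, and $\operatorname{sgn}x-2x/L$ for BRR. Under $x\mapsto x+L$ the first is antiperiodic and the second is periodic. Summing a geometric series gives, in both cases,
$$
a^g=-\mathrm i\,\frac NL\sum_{\omega\in\mathcal F}\cot(\omega/2)\,e^g_\omega(e^g_\omega)^* .
$$
Put $\theta=L/(\lambda D)=\lambda^{12}$ and $f(\omega)=\min\{\theta,\cot(\omega/2)\}$. Then $\psi^g_{ij}=\Psi(g_i-g_j)$, where
$$
\Psi(x)=\frac2L\sum_{\omega\in\mathcal F,\ \omega<\pi}f(\omega)\sin\omega x .
$$

(a) This kernel is antisymmetric, and for BRR it annihilates constants. So it is admissible. The function $|\Psi|$ is even and $L$-periodic, so consider $1\le x\le L/2$.

Sums of $\sin\omega x$ over consecutive frequencies are at most $1/\sin(\pi x/L)\le L/(2x)$ in absolute value. Since $f$ is nonnegative and nonincreasing, summation by parts gives $|\Psi(x)|\le\theta/x$. Hence
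$$
\|\psi^g\|_1\le2\theta(1+\ln L)/L\le C/D .
$$
For the bound on the entries, use $f(\omega)\le2/\omega$. The frequencies $\omega>1/x$ contribute at most $2$, again by summation by parts. There are at most $L/(\pi x)$ other frequencies, each with $|f(\omega)\sin\omega x|\le2x$. They contribute at most $4/\pi$.

(b) The matrix $\psi^g$ is the Euclidean projection of $a^g$ onto the convex set of matrices with operator norm at most $N/(\lambda D)$. Therefore $(a^g-\psi^g,\psi^g-\psi^{g'})\ge0$. Add the same inequality with $g$ and $g'$ exchanged.

(c) Call $\omega$ *low* if $|\cot(\omega/2)|\ge\theta$, and *high* otherwise. Let $Q$ project onto the span of the low vectors $e^{g'}_\omega$. Let $P$ project onto the orthogonal complement of the functions of $g$. We have $P\psi^g=0$ and $\psi^{g'}(\psi^{g'})^*\succeq(N/(\lambda D))^2Q$. In the Frobenius norm this gives
$$
\|PQ\|_F^2\le\Big(\frac{\lambda D}N\Big)^2\|P(\psi^{g'}-\psi^g)\|_F^2\le\frac D\lambda .
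$$

Let $\chi_1,\dots,\chi_D$ be the indicator vectors of the layers of $\bar g'$, normalized to unit length. A geometric sum gives $|(e_\omega^{g'})^*\chi_t|^2\le DL^{-2}\sin^{-2}(\omega/2)$. Moreover
$$
\sum_{\omega\text{ high}}\sin^{-2}(\omega/2)\le L+2\sum_{j\ge1}\min\Big\{\theta,\frac{2L}{\pi j}\Big\}^2\le CL\theta .
$$
So the high part of each $\chi_t$ has squared length at most $C/\lambda$. Since $P$ annihilates constants and the $\chi_t$ are orthonormal,
$$
\frac1D\sum_t|P\chi_t|^2\le\frac2D\|PQ\|_F^2+\frac C\lambda\le\frac C\lambda .
$$

Let $p_{jt}$ be the fraction of layer $j$ of $g$ that lies in layer $t$ of $\bar g'$. The left side of the last display equals
$$
\frac1L\sum_j\Big(1-\sum_tp_{jt}^2\Big)\ge\frac1L\sum_j\big(1-\max_tp_{jt}\big).
$$
Take $\zeta(j)$ to be a maximizing $t$. ∎

**Proposition 2.** *Let $\mu=\lambda^{-5}$. If $C_0$ is sufficiently large, then whp every ordering satisfies*
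$$
A(\pi)+\mu S(\pi^D)\le\max_{\pi'}A(\pi')+\tfrac12\mu c_0\Omega .
$$

*Proof.* Consider the set of near-optimal states
$$
\mathcal N=\{g\in\mathcal H_L:A(g)\ge\max_{\mathcal H_L}A-\lambda^{-4}\Omega\}.
$$
It depends only on $G$.

*Step 1: $\mathcal N$ has small Gaussian width.* Let $Y(g)=(\sqrt M/N)\sum_{i,j}z''_{ij}\psi^g_{ij}$, with fresh independent standard normals, so that $d_Y^2=M\|\Delta\psi\|_2^2$. Put $W=\mathbb E_Y\max_{\mathcal N}Y$ and $\varepsilon=\lambda^{-9/4}$.

Apply Lemma 3 with $k=a$, $\phi=\psi$, $\tau=\varepsilon^2/2$ and $v(t)=2(\tau-t)$. Lemma 5(b) gives $J_t\ge0$. By Lemma 5(a) and (2), $\mathbb E\max_g\psi^g(G)\le C\sqrt\lambda\,\Omega$. Thus
$$
\mathbb E\max_{\mathcal H_L}(A+\varepsilon Y)\le\mathbb E\max_{\mathcal H_L}A+C\varepsilon^2\sqrt\lambda\,\Omega+C\lambda^{-6}\Omega .
$$
The left side is at least $\mathbb E\max_{\mathcal H_L}A-\lambda^{-4}\Omega+\varepsilon\,\mathbb EW$. It follows that
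$$
\mathbb EW\le C\lambda^{-7/4}\Omega. \tag{12}
$$

*Step 2: $\mathcal N$ induces few distinct segmentations.* Given $G$, choose a maximal subset of $\mathcal N$ in which all pairs satisfy $\|\Delta\psi\|_2^2>1/(\lambda^3D)$. By Sudakov's inequality its size $\nu$ satisfies
$$
\sqrt{(M/D)\ln\nu}\le C\lambda^{3/2}W .
$$
By Lemma 5(c), the set $\{\bar g:g\in\mathcal N\}$ splits into at most $\nu D^L$ classes of Hamming diameter at most $CN/\lambda$.

Choose a representative of each class. Apply the union bound to the values of $Z$ at the representatives. Apply it again to the at most $D^N$ differences between a segmentation and its representative, whose variances are bounded by (7). This gives
$$
\mathbb E_Z\max_{\mathcal N}Z\le\sqrt{\frac{2M}D\ln(\nu D^L)}+C\sqrt{\frac M{\lambda D}\,N\ln D}\;.
$$
Averaging over $G$ and using (12),
$$
\mathbb E\max_{\mathcal N}Z\le C\Big(\lambda^{-1/4}+\sqrt{\ln D/\lambda}\Big)\Omega+o(N). \tag{13}
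$$

*Step 3: returning to the surplus.* Outside an event of probability at most $2D^{-N}$, we have $\max|Z|\le2\Omega\sqrt{\ln D}$. The oscillation of $\mu Z$ is then at most $\lambda^{-4}\Omega$, so every maximizer of $A+\mu Z$ lies in $\mathcal N$. The exceptional event contributes $o(N)$ to expectations. By (6) and (13),
$$
\mathbb E\max_{\mathcal H_L}(A+\mu S)\le\mathbb E\max_{\mathcal H_L}A+C\mu\Big(\lambda^{-1/4}+\sqrt{\ln D/\lambda}\Big)\Omega .
$$
Passing from $\mathcal H_L$ to orderings by (5) adds at most $C\mu\lambda^{-1}\Omega$. The total error is below $\frac12\mu c_0\Omega$ once $C_0$ is large, uniformly in $D\ge2$. ∎

### 4.3 Proof of the theorem

Suppose that $R(\pi^D)\le M\rho_0(D)+c_0\Omega/8$. By (1) and Proposition 1,
$$
A(\pi^D)+S(\pi^D)\ge\max_{\mathcal H_D}(A+S)-\tfrac14c_0\Omega\ge\max_{\mathcal H_D}A+\tfrac34c_0\Omega .
$$
Hence $S(\pi^D)\ge\frac34c_0\Omega$. Proposition 2 now gives
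$$
2\big(R(\pi)-M\rho_{\min}\big)=\max_{\pi'}A(\pi')-A(\pi)\ge\tfrac14c_0\lambda^{-5}\Omega .
$$
This is the lower bound in (3).

By (5), the functions $A(\pi)$ and $A(\pi^D)+S(\pi^D)$ differ by at most $C\Omega\sqrt{\ln D}$ on all orderings. An ordering within $c_0\Omega/4$ of the maximum of the second is therefore within $C\Omega\sqrt{\ln D}$ of the maximum of the first. This is the upper bound in (3). The two maxima also differ by at most $C\Omega\sqrt{\ln D}$, which together with (1) proves (4). ∎

## 5 Algorithmic consequences

### 5.1 Nested algorithms

Call a procedure *nested* if it selects some $h\in\mathcal H_D$, deletes the upward arcs of $h$, and then deletes further arcs until no directed cycle remains. We place no limit on its running time, and its later steps may inspect the whole digraph.

**Corollary.** *Under the hypotheses of the theorem, the following holds whp. Every nested procedure whose segmentation satisfies $R(h)/M\le\rho_0(D)+c/\sqrt{\alpha D}$ returns a FAS of density at least*
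$$
\rho_{\min}+\frac c{\sqrt{\alpha D}\,\ln^5D}\;.
$$

*Proof.* Order each layer topologically with respect to its surviving arcs. This gives an ordering $\pi$ that refines $h$, all of whose upward arcs were deleted. Apply (3). ∎

We do not claim that the BPR solver reaches this tolerance. The corollary says that a solver which does reach it must produce the stated error. Conversely, a recursion continued down to single vertices deletes exactly the upward arcs of an ordering, so the upper bound in (3) applies to it. In our range of parameters, all the work done inside the layers can change the error only by a factor $C\ln^{11/2}D$.

Lemma 4 with $K=1$ gives $\frac12-\rho_{\min}\le C/\sqrt\alpha$ whp. Such a procedure therefore forfeits at least a fraction $c/(\sqrt D\ln^5D)$ of the possible improvement over a random ordering. For a fixed choice such as $D=2$ or $D=4$, this fraction stays bounded away from zero as $\alpha\to\infty$.

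### 5.2 Extrapolation in $D$

For fixed $D$ and $\alpha\to\infty$, Eq. (4) shows that $\rho_{\min}-\rho_0(D)$ tends to $1/(2D)$. For $\alpha=\lceil C_1D\ln^{40}D\rceil$, the corollary gives an algorithmic error of at least $c/(D\ln^{25}D)$. Hence neither error is bounded by $c'D^{-\gamma}$ with $\gamma>1$ and $c'$ independent of $\alpha$. In particular, a correction of order $D^{-3/2}$, as fitted in [1], cannot hold uniformly in the arc density.

## 6 Conclusion and outlook

For $\alpha\ge C_1D\ln^{40}D$, optimal segmentation and optimal ordering are incompatible goals on all three random digraph ensembles. We determined the price of this incompatibility to be $(\alpha D)^{-1/2}$, up to constants and powers of $\ln D$. Making the segmentation solver exact does not remove it.

Three questions remain. First, our method does not reach the regime of fixed $\alpha$ and $D\to\infty$, so the true exponent there is still unknown. Second, we have not optimized the logarithms, and we do not know whether any are needed in (3). Third, charging each horizontal arc one half would remove the surplus $S$ from (1). Our lower bound does not apply to that modified energy, and it would be interesting to learn whether it leads to a better nested algorithm.

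## References

[1] Y.-Z. Xu and H.-J. Zhou, Optimal segmentation of directed graph and the minimum number of feedback arcs, arXiv:1705.05946 (2017).

[2] J. Spencer, Optimally ranking unrankable tournaments, *Period. Math. Hungar.* 11, 131–144 (1980).

[3] W. Fernandez de la Vega, On the maximum cardinality of a consistent set of arcs in a random tournament, *J. Combin. Theory Ser. B* 35, 328–332 (1983).

[4] B. Berger and P. W. Shor, Approximation algorithms for the maximum acyclic subgraph problem, *Proc. 1st ACM–SIAM SODA*, 236–243 (1990).

[5] H. Diamond, M. Kon and L. Raphael, Asymptotic lower bounds for the feedback arc set problem in random graphs, arXiv:2409.16443 (2024).

[6] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* 46, 787–832 (1999).

[7] H. D. Simon and S.-H. Teng, How good is recursive bisection?, *SIAM J. Sci. Comput.* 18, 1436–1445 (1997).

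[8] K. Ando, T. Sugimoto and N. Sukegawa, Decomposition-based constructive heuristics for the linear ordering problem, arXiv:2606.24558 (2026).

[9] F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Commun. Math. Phys.* 230, 71–79 (2002).

[10] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* 45, 1190–1217 (2017).

[11] S. Sen, Optimization on sparse random hypergraphs and spin glasses, *Random Struct. Algorithms* 53, 504–536 (2018).

[12] S. Chatterjee, A. Dembo and J. Ding, On level sets of Gaussian fields, arXiv:1310.5175 (2013).

[13] J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for supremum of Gaussian field, arXiv:1311.5592 (2013).

[14] H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233 (2026).

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Chapter 2 (Springer, 2014).

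[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
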